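# Counting the Breakpoints of a Parametric Hessian Quadratic Program with Perturbed Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quadratic program in $n$ variables, with Hessian $C+tE$, a linear term affine in $t$, and $m\geqslant\max(n,3)$ linear inequalities, is considered on the interval where $C+tE$ is positive semidefinite. The constraints are normalized and given Gaussian perturbations with standard deviation $\sigma\leqslant 1/(5\sqrt{n\log m})$. The objective is arbitrary and is not perturbed. It is shown that the set of positive multipliers changes $O(n^{16}\sigma^{-1}\log^3(m/\sigma))$ times in expectation, whatever the rank, size, or conditioning of $C$ and $E$. For linear programs the bound is $O(n^{3/2}\sigma^{-1}\log m)$. No bound polynomial in $n$ and $m$ can have a smaller power of $1/\sigma$, either for linear programs or for $E$ of rank one. In this sense the noise exponent in the shadow theorem of Spielman and Teng, previously known to lie between $1/2$ and $3/2$, equals $1$.

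## 1. INTRODUCTION

Let $C(t)=C+tE$, where $C$ and $E$ are symmetric $(n,n)$-matrices and $C$ is positive semidefinite. Let $\underline t$ and $\bar t$ be the ends, possibly infinite, of the interval on which $C(t)$ is positive semidefinite. The subject of this paper is the number of pieces in the solution of

$$\text{minimize}\quad\{(c+td)'x+\tfrac12x'C(t)x\mid a_i'x\leqslant b_i,\ i=1,\ldots,m\}\tag{1}$$

as $t$ runs through $(\underline t,\bar t)$.

Caron and Gould [1] found the interval for $E$ of rank one or two, for use in the parametric active set method of Best and Caron [2]. The work done by such a method is governed by the number of pieces. The case $E=0$ includes the efficient frontier of portfolio analysis. The case $C=E=0$ is parametric linear programming, on which the shadow vertex simplex method is based. In the worst case the number of pieces is exponential [3, 4].

Following Spielman and Teng [5], the constraints are subjected to small random errors. Two models are considered.

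*Model I.* Each $b_i$ equals $1$, and each $a_i$ is random, with a mean of norm at most $1$.

*Model II.* Each $(a_i,b_i)$ is random, with a mean of norm at most $1$.

In both models the random entries are independent Gaussian variables with standard deviation $\sigma$. The data $C$, $E$, $c$, and $d$ are fixed in advance.

With probability one, the constraints active at any point have linearly independent gradients. Thus (1) has exactly one multiplier vector $y(t)\geqslant0$ whenever it has a solution. Let $S(t)=\{i\mid y_i(t)>0\}$. The values $t\in(\underline t,\bar t)$ for which (1) has a solution form an interval, possibly empty. A *breakpoint* is an interior point of this interval at which $S$ is not locally constant, and $N$ denotes the number of breakpoints. Between breakpoints, either the solutions are the feasible unconstrained minimizers, or the solution is unique and is given by one rational function of $t$ (see Lemma 2.4).

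THEOREM 1.1. *Suppose that $m\geqslant\max(n,3)$ and $0<\sigma\leqslant\sigma_0=1/(5\sqrt{n\log m})$. In either model, for every positive semidefinite $C$, every symmetric $E$, and all $c$ and $d$,*

$$\mathbb E N=O\!\left(\frac{n^{16}\log^3(m/\sigma)}{\sigma}\right).\tag{2}$$

*If $C=E=0$, then*

$$\mathbb E N=O\!\left(\frac{n^{3/2}\log m}{\sigma}\right).\tag{3}$$

All implied constants are absolute. If $\sigma>\sigma_0$, a rescaling of $x$ or of the constraints gives the same bounds with $\sigma_0$ in place of $\sigma$. No attempt has been made to optimize the power of $n$ in (2).

THEOREM 1.2. *For every sufficiently small $\sigma$, and in either model, there are problems with $n=O(\log(1/\sigma))$ and $m=2n-2$ for which*

$$\mathbb E N=\Omega\!\left(\frac1{\sigma\log^5(1/\sigma)}\right).$$

*They can be chosen with $C=E=0$, and also with $C=0$, $d=0$, and $E=uu'$.*

Earlier work has mostly concerned the *shadow*, which is the projection of the feasible region of Model I on a fixed plane. Spielman and Teng [5] bounded its expected number of vertices by a polynomial of degree $6$ in $1/\sigma$. After improvements in [6–8], Huiberts, Lee, and Zhang [9] reached the exponent $3/2$. They also proved a lower bound with exponent $1/2$, and reported experiments suggesting $3/4$. Both (3) and Theorem 1.2 apply to the shadow, so that $1$ is the best exponent among bounds polynomial in $n$ and $m$.

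Bach and Huiberts [10] obtained the exponent $1/2$ when one direction of the plane is chosen at random. That choice is available when a single linear program is to be solved, but not when a parametric family is prescribed. For quadratic objectives, Li and Singer [11] proved a polynomial bound, with high probability, for the special case of the Lasso path.

The outline of the proof is taken from [9, 10, 12]. Typical pieces have large multipliers and large slacks, these separate the pieces from one another, and separated pieces are counted by trading length against turning. Three further ingredients are used.

- The multipliers are enlarged by a dilation of the active constraints which leaves the solution curve unchanged. This is related to the chord argument of Dadush and Huiberts [8].
- The planar geometry of the shadow is replaced by an inequality for positive semidefinite pencils.
- An algebraic argument removes all dependence on the size and conditioning of the objective.

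The lower bound, like that of [9], uses the polyhedra of Ben-Tal and Nemirovski [13].

Section 2 collects the preliminary results. Section 3 contains the probabilistic estimates, and Section 4 derives Theorem 1.1 from them. Theorem 1.2 is proved in Section 5.

## 2. BACKGROUND AND PRELIMINARY RESULTS

The Euclidean and Frobenius norms are denoted by $|\cdot|$, the spectral norm by $\|\cdot\|$, and the semidefinite order by $\preceq$. The feasible region is $\mathcal P$, and

$$L=\log m,\qquad \hat x=(x,1),\qquad s_i(x)=b_i-a_i'x,\qquad \Delta v_j=v_{j+1}-v_j .$$

The hypotheses of Theorem 1.1 are in force through Section 4.

Three known results are stated first. The second half of Lemma 2.1 is due to Laurent and Massart [14], and Lemma 2.2 is due to Brudnyi and Ganzburg [15]. Lemma 2.3 is a form of Crofton's formula (cf. Milnor [16]). It holds because a random hyperplane through the origin separates two unit vectors with probability equal to their angle divided by $\pi$.

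LEMMA 2.1. *Let $Z$ be a standard Gaussian $D$-vector, let $v$ be fixed, and let $s>0$. Each of the events $v'Z>|v|\sqrt{2s}$ and $|Z|^2>D+2\sqrt{Ds}+2s$ has probability at most $e^{-s}$.*

LEMMA 2.2. *Let $V\subset\mathbb R^\nu$ be a convex body, let $Q\neq0$ be a polynomial of degree at most $D$, where $D\geqslant1$, and let $\lambda>0$. The subset of $V$ on which $|Q|\leqslant\lambda^D\max_V|Q|$ has volume at most $4\nu\lambda\operatorname{vol}(V)$.*

LEMMA 2.3. *Let $u_1,\ldots,u_J$ be unit vectors. If, for almost every $z$, the sequence $z'u_j$ changes sign at most $D$ times, then $\sum_j|\Delta u_j|\leqslant\pi D$.*

It is convenient to change the parameter. Let $f_t$ be the objective in (1), and suppose that $\underline t<\bar t$. If both ends are finite, the substitution $t=(\underline t+\theta\bar t)/(1+\theta)$ gives $(1+\theta)f_t=f_{\underline t}+\theta f_{\bar t}$. If exactly one end is finite, then $E$ is semidefinite, and $\theta$ is taken to be the distance from that end. If neither is finite, then $E=0$, and the two half lines are treated separately. A positive factor in the objective does not affect $S$. It may therefore be assumed that the objective is

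$$g(\theta)'x+\tfrac12x'H(\theta)x,\qquad g(\theta)=g_0+\theta g_1,\quad H(\theta)=H_0+\theta H_1,\quad\theta>0,$$

where $H_0$ and $H_1$ are positive semidefinite. The null space $\mathcal Z$ of $H(\theta)$ does not depend on $\theta$. Let $\ell$ be its dimension.

The following also hold with probability one, and are assumed below. For every index set $B$, the projections on $\mathcal Z$ of the $a_i$, $i\in B$, have rank $\min(|B|,\ell)$. If $|B|<\ell$, their span contains the projection of $g_0$, or that of $g_1$, only if that projection is zero.

A *basis* is an index set $B$ with $\max(\ell,1)\leqslant|B|\leqslant n$. There are at most $m^n$ bases. Let $A_B$ have the rows $a_i'$, $i\in B$. The system

$$H(\theta)x+A_B'y=-g(\theta),\qquad A_Bx=b_B\tag{4}$$

is nonsingular for all $\theta>0$. Indeed, a solution of the homogeneous system has $x'H(\theta)x=0$, so that $x\in\mathcal Z$, and then $x=0$ and $y=0$. Denote the solution of (4) by $x_B(\theta)$, $y_B(\theta)$, and let $Y_B(\theta)$ be the sum of the components of $y_B(\theta)$.

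Let $M_B$ be the matrix of random entries in the constraints of $B$. It is $A_B$ in Model I and $[A_B,b_B]$ in Model II. By Cramer's rule, the components of $x_B$ and $y_B$ are quotients of polynomials in $(M_B,\theta)$ of total degree at most $2n$, with a common denominator.

For $0\leqslant\kappa<1/|B|$, a *$\kappa$-mark* of $B$ is a boundary point in $(0,\infty)$ of the open set

$$\{\theta>0\mid (y_B(\theta))_i>\kappa Y_B(\theta)\text{ for all }i\in B\}.\tag{5}$$

Summation over $i$ shows that $Y_B>0$ on this set. The marks depend only on $M_B$. Each is a root of one of $|B|$ nonzero polynomials of degree at most $2n$, so there are at most $2n^2$ of them. If $H_0=H_1=0$, then $y_B$ is affine in $\theta$, the set (5) is an interval, and there are at most two.

LEMMA 2.4. *If $S=B\neq\emptyset$ on an open interval, then $B$ is a basis and $x_B(\theta)$ is the unique solution there. Every breakpoint $\theta^*$ is a $0$-mark of a basis $B$ for which $x_B(\theta^*)$ is feasible.*

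*Proof.* On the interval, every solution satisfies (4) with $y>0$, and $|B|\leqslant n$. Suppose that $|B|<\ell$, and project the first equation of (4) on $\mathcal Z$. For an interval of values of $\theta$, the projection of $g(\theta)$ is then a nonzero combination of the projections of the $a_i$, $i\in B$. This has been excluded, and the first assertion follows.

The sets $\{\theta\mid S(\theta)=B\}$ are semialgebraic. Hence there is an open interval ending at $\theta^*$ on which $S$ has a constant value $B\neq S(\theta^*)$.

Suppose that $B=\emptyset$. Then $g_0$ and $g_1$ are orthogonal to $\mathcal Z$. Let $z(\theta)$ be the solution in $\mathcal Z^\perp$ of $H(\theta)z=-g(\theta)$. On the interval, $z(\theta)$ lies in the projection of $\mathcal P$ on $\mathcal Z^\perp$. This projection is closed, so it contains $z(\theta^*)$. Thus $S(\theta^*)=\emptyset$, which is a contradiction.

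Hence $B$ is a basis. By continuity, $x_B(\theta^*)$ and $y_B(\theta^*)$ satisfy the optimality conditions. Since $S(\theta^*)\neq B$, a component of $y_B(\theta^*)$ vanishes. ∎

## 3. MULTIPLIERS, SLACKS, AND THEIR SCALES

For a basis with $k$ elements, set

$$\delta=\frac{\sigma}{n\sqrt L},\qquad\kappa=\frac{\delta}{k(1+\delta)},\qquad\mu=\frac1{50nL^{3/2}} .$$

Let $\omega(x)$ be the standard deviation of $s_j(x)$ for fixed $x$. It is $\sigma|x|$ in Model I and $\sigma|\hat x|$ in Model II, and it is positive at every $x_B(\theta)$. A $\kappa$-mark $\theta$ of $B$ is called *good* if

$$s_j(x_B(\theta))\geqslant\mu\,\omega(x_B(\theta))\qquad\text{for all }j\notin B.$$

It will be shown that only good marks need to be counted.

Let $\mathbf 1$ be the $k$-vector of ones, let $\Pi=I-\mathbf 1\mathbf 1'/k$, and let $T=I+\delta\Pi$. Premultiplication by $T$ dilates the rows of a matrix about their centroid.

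LEMMA 3.1. *Let $M=M_B$. For every bounded measurable function $\Gamma\geqslant0$,*

$$\mathbb E\,\Gamma(TM)\leqslant e^9\,\mathbb E\,\Gamma(M)+2m^{-4n}\sup\Gamma .$$

*Proof.* Write $M=\bar M+\sigma Z$, where $\bar M$ is the mean, and let $\phi$ be the density of $M$. The variable $|\Pi Z|^2$ is chi-squared with $D\leqslant n^2$ degrees of freedom, and the map $M\mapsto TM$ has Jacobian $(1+\delta)^D$. Since $|\Pi\bar M|^2\leqslant n$ and $\log(1+\delta)\geqslant\delta-\delta^2$,

$$\log\frac{\phi(M)}{(1+\delta)^D\phi(TM)}\leqslant\frac\delta\sigma\langle Z,\Pi\bar M\rangle+(\delta+\delta^2)(|\Pi Z|^2-D)+2\delta^2D+\frac{\delta^2n}{\sigma^2}.$$

Apply Lemma 2.1 with $s=4nL$. Outside an event of probability at most $2m^{-4n}$,

$$\langle Z,\Pi\bar M\rangle\leqslant n\sqrt{8L},\qquad|\Pi Z|^2-D\leqslant4n^{3/2}\sqrt L+8nL .$$

Since $\delta\leqslant1/(5n^{3/2}L)$, the logarithm is then at most $9$. A change of variables completes the proof. ∎

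For fixed $B$ and $x$ with $\omega(x)>0$, let $P_r(x)$ be the probability that $s_j(x)\geqslant r\,\omega(x)$ for all $j\notin B$. The next lemma is a variation of the slack estimates in [9, 10].

LEMMA 3.2. $P_0(x)\leqslant eP_\mu(x)+m^{-4n}$.

*Proof.* Let $\Phi$ be the standard normal distribution function, let $\varphi$ be its density, and let $\psi=-\log\Phi$. Recall that $\varphi(z)\leqslant(1+z)(1-\Phi(z))$ for $z\geqslant0$. Hence $|d\psi/dz|=\varphi/\Phi$ is at most

- $1+|z|\leqslant2\psi(z)$ if $z\leqslant0$, since then $\psi(z)\geqslant\log2+z^2/2$;
- $2(1+z)\psi(z)\leqslant5\sqrt L\,\psi(z)$ if $0\leqslant z\leqslant\sqrt{2L}$;
- $1/m$ if $z\geqslant\sqrt{2L}$.

Let $z_j$ be the mean of $s_j(x)/\omega(x)$. The function

$$\Psi(r)=1-\log P_r(x)=1+\sum_{j\notin B}\psi(z_j-r)$$

therefore satisfies $d\Psi/dr\leqslant5\sqrt L\,\Psi$. If $P_0(x)\geqslant m^{-4n}$, then $\Psi(0)\leqslant5nL$, and so

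$$\Psi(\mu)-\Psi(0)\leqslant5nL\,(e^{1/(10nL)}-1)\leqslant1.\qquad∎$$

LEMMA 3.3. *Let $N^*$ be the number of pairs $(B,\theta)$ such that $\theta$ is a good mark of $B$. Then $\mathbb EN=O(1+\mathbb EN^*)$.*

*Proof.* For a basis $B$, let $\Gamma_0(M_B)$ and $\Gamma_\kappa(M_B)$ be the sums of $P_0(x_B(\theta))$ over its $0$-marks and its $\kappa$-marks, respectively. Both are at most $2n^2$. Lemma 2.4 and the independence of the constraints give

$$\mathbb EN\leqslant\sum_B\mathbb E\,\Gamma_0(M_B).$$

Replace $M_B$ by $TM_B$. Since $T\mathbf 1=\mathbf 1$, this replaces $[A_B,b_B]$ by $T[A_B,b_B]$ in both models. By (4), $x_B(\theta)$ is unchanged, and $y_B$ is replaced by

$$T^{-1}y_B=\frac{y_B}{1+\delta}+\kappa Y_B\mathbf 1 .$$

The sum $Y_B$ is also unchanged. Thus the $0$-marks for $M_B$ are exactly the $\kappa$-marks for $TM_B$, and $\Gamma_0(M_B)=\Gamma_\kappa(TM_B)$.

Lemmas 3.1 and 3.2 now bound $\mathbb E\,\Gamma_0(M_B)$ by $e^{10}$ times the expected number of good marks of $B$, plus $O(n^2m^{-4n})$. It remains to sum over the bases. ∎

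Since the objective is not normalized, $|\hat x_B|$ and $Y_B$ have no a priori bounds. The next lemma shows that only a few orders of magnitude are likely to occur, and that these are the same for all bases of a given size.

LEMMA 3.4. *For each $k$ there is a nonrandom set $K_k$ of $O(n^5\log(m/\sigma))$ integers with the following property. Let $B$ be a basis with $k$ elements. Outside an event of probability at most $m^{-4n}$, if all entries of $M_B$ lie in $[-2,2]$, then*

$$\lfloor\log_2|\hat x_B(\theta)|\rfloor\in K_k\quad\text{and}\quad\lfloor\log_2Y_B(\theta)\rfloor\in K_k$$

*at every $\kappa$-mark $\theta$ of $B$ with $Y_B(\theta)>0$.*

*Proof.* Regard the $\nu\leqslant n(n+1)$ entries of $M=M_B$ as indeterminates. Let $F(M,\theta)$ be the determinant of (4), and let $G=F\cdot((y_B)_1-\kappa Y_B)$, where the subscript refers to the first row of $M$. These polynomials have degree at most $2n$, and they depend on $B$ only through $k$. Every $\kappa$-mark is a root of $G$ after one of $k$ permutations of the rows of $M$. If $G$ is the zero polynomial, there are no marks.

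Otherwise, remove from $G$ all irreducible factors that divide $F$ or do not involve $\theta$, and call the result $G_1$. For almost every $M$, the removed factors have no root $\theta>0$. It is therefore enough to consider roots of $G_1$, which may be assumed to involve $\theta$.

Each of $|\hat x_B|^2$ and $Y_B^2$ has the form $U/F^2$, with $U$ a polynomial of degree at most $4n$. Form the resultant

$$Q(M,\rho)=\operatorname{Res}_\theta(G_1,\ \rho F^2-U)=\sum_{j=0}^{2n}Q_j(M)\rho^j,$$

taking $4n$ as the formal degree of the second argument. By Gauss's lemma, $G_1$ and $F$ are coprime over the field of rational functions of $M$. Hence $Q\neq0$. The Sylvester determinant shows that each $Q_j$ has degree at most $D=16n^2$. At a root $\theta>0$ of $G_1$, the number $\rho=U/F^2$ satisfies $Q(M,\rho)=0$.

Let $V=[-2,2]^\nu$, let $\bar Q_j=\max_V|Q_j|$, and set

$$\lambda=\frac{(\sigma/4)^\nu m^{-4n}}{24\nu n^2}.$$

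The density of $M$ is at most $\sigma^{-\nu}$. By Lemma 2.2, for each nonzero $Q_j$, the probability that $M\in V$ and $|Q_j(M)|\leqslant\lambda^D\bar Q_j$ is at most $m^{-4n}/(6n^2)$. There are at most $6n^2$ such events, allowing for the values of $j$, the two choices of $U$, and the $k$ permutations. Suppose that $M\in V$ and that none of them occurs.

The function $r\mapsto\max_j(\log\bar Q_j+jr)$ is convex and piecewise linear, with integer slopes and at most $2n$ corners. If $\log\rho$ is farther than $D\log(1/\lambda)+\log(2n)$ from every corner, then one term of $Q(M,\rho)$ exceeds the sum of the others in absolute value. Thus the logarithms of the positive roots lie in at most $2n$ fixed intervals, each of length $O(n^4\log(m/\sigma))$. These intervals, for the two choices of $U$, determine $K_k$. ∎

## 4. THE NUMBER OF BREAKPOINTS

Two deterministic lemmas are proved first. The good marks are then counted in three cases.

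LEMMA 4.1. *Let $h(\tau)$ be a continuously differentiable curve such that, for every $z$, the derivative of $z'h(\tau)$ either vanishes identically or has at most $D$ zeros. Let $h_j=h(\tau_j)$, where $\tau_1\leqslant\cdots\leqslant\tau_J$. Suppose that $|h_j|\leqslant\alpha$, and that there are vectors $w_j$ with $|w_j|\leqslant\beta$ and $(\Delta h_j)'\Delta w_j\geqslant\varepsilon>0$ for all $j<J$. Then*

$$J\leqslant1+(\pi D+2)\sqrt{\alpha\beta/\varepsilon}.$$

*Proof.* Let $u_j=\Delta h_j/|\Delta h_j|$. By the mean value theorem, $z'u_j$ changes sign at most $D$ times. Lemma 2.3 gives $\sum|\Delta u_j|\leqslant\pi D$. Summation by parts yields

$$\sum u_j'\Delta w_j\leqslant\beta(\pi D+2),\qquad\sum|\Delta h_j|=\sum u_j'\Delta h_j\leqslant\alpha(\pi D+2).$$

Since $|\Delta h_j|\cdot u_j'\Delta w_j\geqslant\varepsilon$, the Cauchy-Schwarz inequality gives the result. ∎

The next lemma takes the place of the shadow polygon. Its bound does not involve the pencil.

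LEMMA 4.2. *Let $H_0$ and $H_1$ be any positive semidefinite $(n,n)$-matrices, and let $g_0$ and $g_1$ be any $n$-vectors. Suppose that $0<\theta_1<\cdots<\theta_J$, and that*

$$p_j=-H(\theta_j)x_j-g(\theta_j),\qquad|x_j|\leqslant1,\quad|p_j|\leqslant1,\qquad(\Delta x_j)'\Delta p_j\geqslant\varepsilon>0 .$$

*Then $J\leqslant1+O(n^{3/2}/\sqrt\varepsilon)$.*

*Proof.* As in Minty's parametrization [17], set

$$\zeta=x-p,\qquad R=(I+H(\theta))^{-1},\qquad v=Rg(\theta).$$

At each $\theta_j$ one has $x=R\zeta-v$, $|\zeta|\leqslant2$, and $|v|=|(R-I)x-Rp|\leqslant2$.

Fix two consecutive indices, denoted by the subscripts $-$ and $+$, and let a bar denote the average of the two values. Define

$$\Lambda=R_--R_+\succeq0,\qquad W=\bar R(I-\bar R)\succeq0,\qquad\rho=\theta_+/\theta_- .$$

With $f=-\Lambda\bar\zeta-\Delta v$,

$$\Delta x=\bar R\Delta\zeta+f,\qquad\Delta p=(\bar R-I)\Delta\zeta+f .$$

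Multiply these, and use the identities

$$-(2\bar R-I)\Lambda=\Delta(R^2-R)+\Lambda\bar R-\bar R\Lambda,\qquad(2\bar R-I)\Delta\zeta=\Delta(x+p)-2f .$$

The result is

$$(\Delta x)'\Delta p=\tfrac12\langle\Delta(R^2-R),\Delta(\zeta\zeta')\rangle-(\Delta v)'\Delta(x+p+v)+|\Lambda\bar\zeta|^2+\Xi,\tag{6}$$

where

$$\Xi=(\Delta\zeta)'(\Lambda\bar R-\bar R\Lambda)\bar\zeta-(\Delta\zeta)'W\Delta\zeta .$$

The first two terms of (6) have the form required by Lemma 4.1. The other two are now estimated.

Since $H(\theta_+)\preceq\rho H(\theta_-)$,

$$\Lambda\preceq R_--(I+\rho H(\theta_-))^{-1}\preceq(\rho-1)R_-(I-R_-)\preceq2(\rho-1)W.\tag{7}$$

The last step uses $W=\frac12R_-(I-R_-)+\frac12R_+(I-R_+)+\frac14\Lambda^2$. Let $r=((\Delta\zeta)'W\Delta\zeta)^{1/2}$. The Cauchy-Schwarz inequality for the form $\Lambda$, together with (7) and $\bar RW\bar R\preceq W$, gives

$$\Xi\leqslant4r\sqrt{2(\rho-1)\|\Lambda\|}-r^2\leqslant8(\rho-1)\|\Lambda\| .$$

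Also $\Xi\leqslant16\|\Lambda\|$, because $|\Delta\zeta|\leqslant4$. Let $\chi=\min(\rho-1,1)$. Then $\|\Lambda\|\leqslant\chi$ by (7) and $\Lambda\preceq I$, so that

$$|\Lambda\bar\zeta|^2+\Xi\leqslant20\chi\|\Lambda\|.\tag{8}$$

Simultaneous diagonalization of $I+H_0$ and $H_1$ gives

$$R=U\operatorname{diag}\big(1/(1+u_i^2)\big)U',\qquad u_i=\beta_i\sqrt\theta,$$

where $U$ and the $\beta_i\geqslant0$ are constant, and $UU'=(I+H_0)^{-1}\preceq I$. Let $\psi$ be the $n$-vector with components $u_i/(1+u_i)$. Since $(1+u)^2\leqslant2(1+u^2)$, and since $u_i$ is multiplied by $\sqrt\rho$ between the two indices,

$$\left|\Delta\frac1{1+u_i^2}\right|\leqslant4\,\frac{\sqrt\rho+1}{\sqrt\rho-1}\,(\Delta\psi_i)^2\leqslant\frac{24}\chi(\Delta\psi_i)^2 .$$

Hence $\chi\|\Lambda\|\leqslant24|\Delta\psi|^2$. It follows from (6) and (8) that $(\Delta x)'\Delta p\leqslant\langle\Delta h,\Delta w\rangle$, where

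$$h=(R^2-R,\ v,\ \psi),\qquad w=(\tfrac12\zeta\zeta',\ -x-p-v,\ 480\psi).$$

At each $\theta_j$, both $h$ and $w$ have norm $O(\sqrt n)$. Finally, $h$ is a rational function of $\tau=\sqrt\theta$, with the common denominator $\det(I+H(\tau^2))^2\prod_i(1+\beta_i\tau)$. The numerators and the denominator have degree at most $5n$. Thus Lemma 4.1 applies with $D=10n$. ∎

Theorem 1.1 can now be proved. By Lemma 2.1 with $s=5nL$, outside an event of probability at most $m^{-4n}$, the perturbation of every constraint has norm at most $1$. Then $|a_i|\leqslant2$ and $|(a_i,b_i)|\leqslant3$ for all $i$, and all random entries lie in $[-2,2]$.

It is assumed that this holds, and that the conclusion of Lemma 3.4 holds for every basis. The excluded events have probability at most $2m^{-3n}$. Since $N^*\leqslant2n^2m^n$, they contribute $O(1)$ to $\mathbb EN^*$.

Let $\theta$ be a good mark of $B$, and write $x=x_B(\theta)$ and $Y=Y_B(\theta)\geqslant0$. Then $x$ is a solution at $\theta$, and $S=B$ on an open interval ending at $\theta$. Let $\eta$ be the limit at $\theta$ of the bounded rational function $y_B/Y_B$ on the set (5). The components of $\eta$ are at least $\kappa$, their sum is $1$, and $y_B(\theta)=Y\eta$. Define

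$$q=\sum_{i\in B}\eta_i(-a_i,b_i).$$

Now fix $k$. Consider distinct bases $B_1,\ldots,B_J$ with $k$ elements, each with a chosen good mark, ordered so that $\theta_1\leqslant\cdots\leqslant\theta_J$. Let $x_j$, $Y_j$, and $q_j$ be the corresponding quantities.

If $j\neq l$, some index lies in $B_j$ but not in $B_l$. All slacks at $x_l$ are nonnegative, so $q_j'\hat x_l\geqslant\kappa\mu\,\omega(x_l)$. In Model I an active constraint gives $|x_l|\geqslant\frac12$. Hence $\omega(x_l)\geqslant\sigma|\hat x_l|/3$ in both models. Therefore

$$|q_j|\leqslant3,\qquad q_j'\hat x_j=0,\qquad q_j'\hat x_l\geqslant\varepsilon|\hat x_l|\quad(j\neq l),\qquad\varepsilon=\frac{\sigma^2}{300n^3L^2}.\tag{9}$$

If the $Y_j$ are positive, then $S(\theta_j)=B_j$, and the $\theta_j$ are distinct.

### Case 1: $H_0=H_1=0$

If $g_0$ and $g_1$ are dependent, the objective changes direction at most once, and $N\leqslant1$. Otherwise, let $\tilde x_j$ be the projection of $x_j$ on their span. Here $k=n$, $Y_j>0$, and

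$$q_j=(g(\theta_j),-f^*(\theta_j))/Y_j,$$

where $f^*$ is the optimal value. Let $u_j$ and $w_j$ be the unit vectors along $q_j$ and $(\tilde x_j,1)$. By (9),

$$|\Delta u_j|\,|\Delta w_j|\geqslant-(\Delta u_j)'\Delta w_j=u_j'w_{j+1}+u_{j+1}'w_j\geqslant2\varepsilon/3 .$$

Since $f^*$ is concave, each linear function of $(g(\theta),f^*(\theta))$ is convex or concave in $\theta$. Thus $z'u_j$ changes sign at most twice. The points $\tilde x_j$ lie in order on the boundary of a plane convex set, since their inward normals $g(\theta_j)$ turn in one direction. Thus $z'w_j$ also changes sign at most twice.

Lemma 2.3 and the Cauchy-Schwarz inequality give $(J-1)\sqrt{2\varepsilon/3}\leqslant2\pi$. Each basis has at most two marks, so $N^*=O(1/\sqrt\varepsilon)$. Lemma 3.3 then yields (3).

### Case 2: $H_0,H_1\succeq0$; $Y_j=0$ for all $j$

Here $H(\theta_j)x_j=-g(\theta_j)$, so $g(\theta_j)$ is orthogonal to $\mathcal Z$. If $g_0$ and $g_1$ are not both orthogonal to $\mathcal Z$, this determines $\theta_j$. Each $B_j$ is the value of $S$ on one side of that point, and hence $J\leqslant2$.

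Otherwise, (4) shows that $A_B'y_B(\theta)$ is orthogonal to $\mathcal Z$ for every basis $B$ and every $\theta$. Hence each $q_j$ is orthogonal to $\mathcal Z\times\{0\}$. The projection of $x_j$ on $\mathcal Z^\perp$ is the point $z(\theta_j)$ defined in the proof of Lemma 2.4. Set

$$h(\theta)=\hat z(\theta)/|\hat z(\theta)|,\qquad w_j=-q_j .$$

By (9), $(\Delta h_j)'\Delta w_j\geqslant2\varepsilon$. The vector $\hat z(\theta)$ is a positive multiple of a polynomial vector of degree at most $n$. Lemma 4.1 therefore applies with $D=3n$, and $J=O(n/\sqrt\varepsilon)$.

### Case 3: $H_0,H_1\succeq0$; $Y_j>0$ for all $j$

By Lemma 3.4, the indices fall into at most $|K_k|^2$ classes, in each of which

$$X\leqslant|\hat x_j|<2X,\qquad Y\leqslant Y_j<2Y$$

for some fixed positive $X$ and $Y$. Consider one class, and renumber its indices consecutively.

Let $p_j=-H(\theta_j)x_j-g(\theta_j)$. By (4), $|p_j|\leqslant2Y_j<4Y$ and $p_j'(x_j-x_l)=Y_jq_j'\hat x_l$. Hence (9) gives

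$$(\Delta x_j)'\Delta p_j\geqslant2\varepsilon XY .$$

The vectors $x_j/(2X)$ and $p_j/(4Y)$ satisfy the hypotheses of Lemma 4.2, for positive multiples of $H$ and $g$, with $\varepsilon/4$ in place of $\varepsilon$. Thus the class has $O(n^{3/2}/\sqrt\varepsilon)$ members. Summation over the classes gives

$$J=O\big(n^{23/2}\log^2(m/\sigma)/\sqrt\varepsilon\big).$$

Cases 2 and 3 together account for every basis that has a good mark. There are at most $n$ values of $k$, each basis has at most $2n^2$ marks, and $1/\sqrt\varepsilon=O(n^{3/2}L/\sigma)$. Therefore $N^*=O(n^{16}L\log^2(m/\sigma)/\sigma)$. Lemma 3.3 yields (2), and Theorem 1.1 is proved. ∎

It is noted that (3) also bounds the expected number of vertices of the shadow on the plane spanned by $c$ and $d$. Each such vertex is optimal on an open interval of $t$ for one of the two objectives $(\pm c+td)'x$, and the solution is constant between breakpoints.

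## 5. A LOWER BOUND

This section proves Theorem 1.2. A variant of the construction in [13] is shown to have $2^{n-2}$ well-conditioned optimal bases, whose multipliers and slacks are all of order at least $2^{-n}$. Each of these bases then survives a perturbation almost as large as $2^{-n}$.

Let $n=k+2\geqslant4$, $\gamma=\pi/2^{k+2}$, and $\alpha_j=\pi/2^{j+1}$. The variables are $\xi_0,\eta_0,\eta_1,\ldots,\eta_k$. For $j=1,\ldots,k$, define the linear forms

$$\xi_j=\xi_{j-1}\cos\alpha_j+\eta_{j-1}\sin\alpha_j,\qquad\lambda_j=-\xi_{j-1}\sin\alpha_j+\eta_{j-1}\cos\alpha_j .$$

By induction, their coefficient vectors have norm $1$. The $m=2n-2$ constraints are

$$\pm\lambda_j-\eta_j\leqslant0\quad(j=1,\ldots,k),\qquad\xi_k\leqslant\cos\gamma,\qquad\xi_k+\eta_k\leqslant\cos\gamma+\sin\gamma.\tag{10}$$

Their gradients have norm at most $\sqrt2$.

Let $\phi$ be one of the $2^k$ odd multiples of $\gamma$ in $(0,\pi/2)$. Set $\phi_0=\phi$ and $\phi_j=|\phi_{j-1}-\alpha_j|$. Each $\phi_j$ is an odd multiple of $\gamma$ in $(0,\alpha_j)$, and in particular $\phi_k=\gamma$.

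There is a feasible point $x_\phi$ at which $(\xi_j,\eta_j)=(\cos\phi_j,\sin\phi_j)$ for all $j$. Its active set $B_\phi$ consists of the last two constraints and one constraint from each pair, selected by the sign of $\phi_{j-1}-\alpha_j$. These signs determine $\phi$, so the sets $B_\phi$ are distinct. The inactive slacks are $2\sin\phi_j\geqslant2\sin\gamma$.

To find the multipliers, let $V_j=\xi_j\cos\phi_j+\eta_j\sin\phi_j$. With the active choice of sign,

$$V_{j-1}=V_j+(\pm\lambda_j-\eta_j)\sin\phi_j,\qquad V_k=(\cos\gamma-\sin\gamma)\xi_k+(\xi_k+\eta_k)\sin\gamma .$$

Thus $x_\phi$ maximizes $V_0$, and all $n$ multipliers lie in $[\sin\gamma,1]$.

To bound the inverse of $A_{B_\phi}$, suppose that every component of $A_{B_\phi}x$ lies in $[-1,1]$. Then $|(\xi_k,\eta_k)|\leqslant3$, and

$$|(\xi_{j-1},\eta_{j-1})|=|(\xi_j,\lambda_j)|\leqslant|(\xi_j,\eta_j)|+1 .$$

Hence $\|A_{B_\phi}^{-1}\|=O(n^{3/2})$.

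The system (10) is now normalized. Define $x^0$ by $\xi_0=\eta_0=0$ and $\eta_j=|\lambda_j|+1/(4n)$. At this point $|(\xi_j,\eta_j)|\leqslant\frac14$ for all $j$, so every slack lies in $[1/(4n),2]$. Take $6n(x-x^0)$ as the new variable, with the same names for its coordinates, and divide each constraint by its slack at $x^0$.

The right-hand sides become $1$, and the gradients have norm at most $1$. These are the means for Model I. For Model II, each constraint is further divided by $\sqrt2$. For the normalized system and the objective $\xi_0\cos\phi+\eta_0\sin\phi$:

- $\|A_{B_\phi}^{-1}\|=O(n^{5/2})$;
- the vertex and its multiplier vector have norm $O(n^{3/2})$;
- the multipliers, the inactive slacks, and the coordinate $\xi_0$ of the vertex are at least $\frac12\sin\gamma\geqslant2^{-n}$.

With probability at least $\frac12$, the perturbation has Frobenius norm at most $2n\sigma$. If $n^{7/2}\sigma$ is small enough, the quantities in the last item then change by $O(n^5\sigma)$, simultaneously for all $\phi$. There is therefore an absolute constant $\gamma_0>0$ such that they all remain positive when

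$$\sigma\leqslant\gamma_0n^{-5}2^{-n}.\tag{11}$$

For the linear objective $-\xi_0-t\eta_0$, it follows that $S(t)=B_\phi$ near $t=\tan\phi$. Hence $N\geqslant2^{n-2}-1$. Each of these optimal vertices is unique, so the shadow on the $(\xi_0,\eta_0)$-plane has at least $2^{n-2}$ vertices.

Next consider the objective $-\xi_0-\eta_0+\frac12t\xi_0^2$. Here $C=0$, $d=0$, $E$ has rank one, $\underline t=0$, and $\bar t=+\infty$. For $\phi>\pi/4$, let $t=(1-\cot\phi)/\xi_0>0$, where $\xi_0$ is evaluated at the perturbed vertex. The negative gradient there has the components $(\cot\phi,1)$ in the $(\xi_0,\eta_0)$-plane, and its other components are zero. Thus $S=B_\phi$ near this value of $t$, and $N\geqslant2^{n-3}-1$.

Finally, let $n$ be the largest integer satisfying (11). Then $n=O(\log(1/\sigma))$ and $2^n=\Omega(\sigma^{-1}\log^{-5}(1/\sigma))$. This proves Theorem 1.2. ∎

Table 1 compares the results with the earlier bounds.

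TABLE 1
EXPECTED NUMBER OF BREAKPOINTS FOR A FIXED FAMILY OF OBJECTIVES (MODEL I, SMALL $\sigma$)

| Problem | Bound | Source |
|---|---|---|
| $C=E=0$ | $O(n^2\sigma^{-2}\log^{1/2}m)$ | [8] |
| $C=E=0$ | $O(n^{13/4}\sigma^{-3/2}\log^{7/4}m)$ | [9] |
| $C=E=0$ | $O(n^{3/2}\sigma^{-1}\log m)$ | Theorem 1.1 |
| $C\succeq0$, any symmetric $E$, $t\in(\underline t,\bar t)$ | $O(n^{16}\sigma^{-1}\log^3(m/\sigma))$ | Theorem 1.1 |
| Examples with $C=E=0$ and $n,m=O(\log(1/\sigma))$ | $\Omega(\sigma^{-1/2})$, up to logarithms | [9] |
| Examples with $C=0$, $E=0$ or $uu'$, and $n,m=O(\log(1/\sigma))$ | $\Omega(\sigma^{-1}\log^{-5}(1/\sigma))$ | Theorem 1.2 |
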